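# The k-node-connected subgraph problem: Separation of node-partition and F-node-partition inequalities

Claude

*Autonomous unpublished manuscript*

**Keywords:** k-node-connected graph, Polytope, Separation, Submodular function, Complexity

**Abstract.** The node-partition and F-node-partition inequalities for the k-node-connected subgraph problem are obtained by deleting a set $Z$ of fewer than $k$ nodes and partitioning the remaining ones. We ask how hard it is to find $Z$ when $k$ is part of the input. For simple graphs, we show that the whole class of node-partition inequalities can be separated in polynomial time, although exponentially many sets $Z$ may give violated inequalities. In contrast, deciding whether an F-node-partition inequality is violated is NP-complete, even in a complete graph and for a point satisfying all the node-partition inequalities. We also show that linear optimization over the relaxation of the problem becomes NP-hard if its node-cut inequalities are restricted to $|Z|=k-1$.

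## 1. Introduction

A telecommunication network that has to survive the failure of $k-1$ sites must contain $k$ node-disjoint paths between any two of its sites. Exact methods for designing such networks rely on cutting planes, and they can use a class of valid inequalities only if its violated members can be found. With node connectivity, this search includes the choice of a set of failed nodes.

Given a graph $G=(V,E)$ with edge weights, the *k-node-connected subgraph problem* (kNCSP) asks for a k-node-connected spanning subgraph of minimum weight. Grötschel, Monma, and Stoer (1991) introduce the node-partition inequalities within a more general survivability model. Mahjoub, Diarrassouba, Mahjoub, and Taktak (2017) add the SP-node-partition and F-node-partition inequalities, give conditions for these to define facets, and use the three classes in a Branch-and-Cut algorithm. Every such inequality depends on a set $Z$ of at most $k-1$ deleted nodes. Their algorithm, however, only considers $Z=\emptyset$, where it applies the heuristics of Bendali et al. (2010). These three classes then express nothing beyond edge connectivity. It is thus natural to ask whether the right set $Z$ can be found efficiently.

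For partitions with two elements, maximum flows find $Z$ (Grötschel, Monma, & Stoer, 1995). For a *given* set $Z$ of size $k-1$, the node-partition inequalities are those of the spanning tree dominant, which are separated by Cunningham (1985) and Barahona (1992); see also Baïou, Barahona, and Mahjoub (2000). Trying every such $Z$ takes $\binom{|V|}{k-1}$ calls. Grötschel, Monma, and Stoer (1992) show that separation is NP-hard in the model with node-dependent connectivity types. Mahjoub et al. (2017, Section 7.2) state, without proof, that it is NP-hard for the kNCSP too. The closest structural work concerns *shredders*, that is, minimum node separators that leave at least three components. Cheriyan and Thurimella (1999) list them in polynomial time, and Jordán (1999) bounds their number. The sets $Z$ needed here come from fractional cuts that are only nearly minimum, so those results do not apply.

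In this article, $k$ is part of the input and graphs are simple. We prove the following.

1. The node-partition inequalities, over all sets $Z$, can be separated in polynomial time (Theorem 5). The above hardness statement for the kNCSP therefore fails unless P = NP. The main step shows that three nodes determine $Z$ up to a bounded number of changes and up to singleton elements of the partition (Theorems 2 and 3).
2. Separation of the F-node-partition inequalities is NP-complete, even in complete graphs and for points satisfying all the node-partition inequalities (Theorem 6).
3. Mahjoub et al. give a second formulation, whose node-cut inequalities all have $|Z|=k-1$. Optimizing over its linear relaxation is NP-hard. On that relaxation, so is separating the node-partition inequalities with $|Z|=k-1$ (Theorem 7 and Corollary 2).

Section 2 recalls the formulations and the inequalities. Section 3 locates the sets $Z$, and Section 4 gives the separation algorithm. Sections 5 and 6 contain the hardness results, and Section 7 lists some open questions.

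We close this section with some notation. Throughout, $G$ is simple, $k\ge2$ and $n=|V|\ge k+1$. For $x\in\mathbb Q^E$ and $F\subseteq E$, let $x(F)=\sum_{e\in F}x(e)$, and put $x(uv)=0$ if $uv\notin E$. For disjoint node sets $U$ and $W$, $x(U,W)$ is the total value of the edges between them. The set of edges inside $U$ is $E(U)$. The elements of a partition $\pi$ are nonempty, and $|\pi|$ is their number. If $\pi$ partitions $V\setminus Z$, then $\delta_{G\setminus Z}(\pi)$ is the set of edges joining different elements of $\pi$. Likewise, $\delta_{G\setminus Z}(W)$ is the set of edges between $W$ and $V\setminus(W\cup Z)$.

## 2. Formulation and valid inequalities

Let $P(G,k)$ be the polytope given by the trivial, cut and node-cut inequalities

$$0\le x(e)\le 1,\qquad e\in E,\tag{1}$$

$$x(\delta_G(W))\ge k,\qquad \emptyset\ne W\subsetneq V,\tag{2}$$

$$x(\delta_{G\setminus Z}(W))\ge k-|Z|,\qquad 1\le|Z|\le k-1,\quad \emptyset\neq W\subsetneq V\setminus Z.\tag{3}$$

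Its integer points are the solutions of the kNCSP. Let $Q(G,k)$ be given by (1), (2) and the inequalities (3) with $|Z|=k-1$. It has the same integer points (Mahjoub et al., 2017, Theorem 1).

Let $|Z|\le k-1$, and write $r=k-|Z|$. The *node-partition inequality* induced by $Z$ and a partition $\pi=(V_1,\dots,V_p)$ of $V\setminus Z$, $p\ge2$, is

$$x(\delta_{G\setminus Z}(\pi))\ge p-1\qquad\text{if } r=1,\tag{4}$$

$$x(\delta_{G\setminus Z}(\pi))\ge \lceil pr/2\rceil\qquad\text{if } r\ge2.\tag{5}$$

For $p=2$, these are exactly (2) and (3).

We need the *F-node-partition inequalities* only for complete graphs. There, given a partition $\pi=(V_0,V_1,\dots,V_p)$ of $V\setminus Z$ and $F\subseteq\delta_{G\setminus Z}(V_0)$, they read

$$x(\delta_{G\setminus Z}(\pi)\setminus F)\ge\left\lceil\frac{pr-|F|}{2}\right\rceil.\tag{6}$$

For any $Z\subset V$ and $\emptyset\ne W\subsetneq V\setminus Z$, define the *slack*

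$$s(W,Z)=|Z|+x(\delta_{G\setminus Z}(W))-k.$$

A vector satisfying (1) belongs to $P(G,k)$ if and only if all its slacks are nonnegative. For a partition $\pi=(V_1,\dots,V_p)$ of $V\setminus Z$ with $p\ge 2$, let

$$S(Z,\pi)=\sum_{i=1}^p s(V_i,Z)=2x(\delta_{G\setminus Z}(\pi))-pr.\tag{7}$$

## 3. Structural properties

In this section, $x$ is a rational point of $P(G,k)$.

### 3.1. Violated inequalities

**Lemma 1.**

1. *If $(Z,\pi)$ induces a violated inequality (4), then at least three elements of $\pi$ have slack less than 1.*
2. *Inequality (5) is violated if and only if $p$ and $r$ are odd and $S(Z,\pi)<1$. Its violation is then $(1-S(Z,\pi))/2$.*

**Proof.** If (4) is violated, then (7) gives $S(Z,\pi)<p-2$. As slacks are nonnegative, fewer than $p-2$ of them are at least 1. The second assertion follows from (7) and $S(Z,\pi)\ge0$. □

**Lemma 2.** *Suppose $(Z,\pi)$ induces a violated inequality (5). Let $W\in\pi$ with $|W|\ge2$, and let $O=V\setminus(W\cup Z)$. Then $x(U,O)\le|U|+s(W,Z)$ for all $U\subseteq W$.*

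**Proof.** For $U\ne W$, this is the inequality $s(W\setminus U,Z\cup U)\ge0$. Since $x(W,O)=r+s(W,Z)$, it remains to show that $|W|\ge r$.

Every $v\in W$ satisfies $x(\delta_{G\setminus Z}(v))\ge r$, and hence $x(v,O)\ge r-|W|+1$. By Lemma 1, $r\ge3$. If $2\le|W|\le r-1$, we get

$$x(W,O)\ge|W|(r+1-|W|)\ge2(r-1)\ge r+1,$$

which contradicts $s(W,Z)<1$. □

**Remark 1.** The sets $Z$ of the violated inequalities (5) may be too numerous to list. Let $G$ be complete, $n=3m$ and $k=n-2$. Put $x=1/2$ on $m$ disjoint triangles and $x=1$ elsewhere. A node-cut whose sides have $a$ and $b$ nodes has slack at least $(a-1)(b-1)+1-\min(a,b)\ge0$, so $x\in P(G,k)$. Let $V\setminus Z$ be the union of an odd number, at least three, of the triangles. Its partition into singletons has $S(Z,\pi)=0$ with $p$ and $r$ odd. This gives $2^{m-1}-m$ sets $Z$.

### 3.2. Tripods

We will look for three node-cuts of small total slack that share many deleted nodes. The construction is modelled on the half-integral relaxation of node multiway cut (Garg, Vazirani, & Yannakakis, 2004). The two operations below are analogous to those defining k-submodular functions (Huber & Kolmogorov, 2012).

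Let $\lambda^1=(1,-1,-1)$, $\lambda^2=(-1,1,-1)$, $\lambda^3=(-1,-1,1)$ and $\mathbf 0=(0,0,0)$. The set of *labels* is

$$\mathcal L=\{a\in\{-1,0,1\}^3 : a_i+a_j\le0\text{ for } i\ne j\}=\{\lambda^1,\lambda^2,\lambda^3\}\cup\{-1,0\}^3.$$

Fix distinct nodes $t_1,t_2,t_3$, called *terminals*. A *tripod* is a map $A:V\to\mathcal L$ with $A(t_i)=\lambda^i$ for $i=1,2,3$. Its $i$th coordinate defines a node-cut whose sides are $A_i^{-1}(1)$ and $A_i^{-1}(-1)$. Both sides contain a terminal. For $\theta\in\{1/2,1\}$, let

$$\sigma(A)=\sum_{i=1}^3s\big(A_i^{-1}(1),A_i^{-1}(0)\big),\qquad Y(A)=A^{-1}(\mathbf 0),\qquad \Psi_\theta(A)=\sigma(A)-\theta|Y(A)|.$$

Note that $\sigma(A)\ge0$.

For $a,a'\in\{-1,0,1\}^3$, let $\nu(a)$ be the number of zeros of $a$, and let $d(a,a')$ be the number of indices $i$ with $a_ia'_i=-1$. Then

$$\sigma(A)=\sum_{v\in V}\nu(A(v))+\sum_{uv\in E}x(uv)\,d(A(u),A(v))-3k.\tag{8}$$

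For $c\in\{-1,0,1\}^3$, define $\rho(c)_i=\min(c_i,-c_j,-c_l)$, where $\{i,j,l\}=\{1,2,3\}$. Then $\rho(c)\in\mathcal L$, and $\rho$ fixes every label. With minima and maxima taken coordinatewise, put

$$a\sqcap b=\min(a,b),\qquad a\sqcup b=\rho(\max(a,b)).$$

These are commutative and idempotent operations on $\mathcal L$. Two labels *conflict* if one is $\mathbf 0$ and the other is some $\lambda^i$.

**Lemma 3.** *Let $a,b,a',b'\in\mathcal L$.*

1. *$d(a\sqcap b,a'\sqcap b')+d(a\sqcup b,a'\sqcup b')\le d(a,a')+d(b,b')$.*
2. *$\nu(a\sqcap b)+\nu(a\sqcup b)\le\nu(a)+\nu(b)$, and the difference is at least 1 if $a$ and $b$ conflict.*
3. *If $a=\mathbf 0$ and $a,b$ do not conflict, then $a\sqcup b=\mathbf 0$.*

**Proof.** Let $c=\max(a,b)$ and $c'=\max(a',b')$.

1. We have $d(a,a')=\sum_i\max(0,|a_i-a_i'|-1)$, and a convex function of a difference is submodular. Hence $d(a\sqcap b,a'\sqcap b')+d(c,c')\le d(a,a')+d(b,b')$. It remains to prove that $d(\rho(c),\rho(c'))\le d(c,c')$.

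   Observe that $\rho(c)_i=1$ only if $c=\lambda^i$. If neither $\rho(c)$ nor $\rho(c')$ contains a 1, the left-hand side is zero. If both do, $\rho$ fixes $c$ and $c'$. Otherwise, say $c=\lambda^i$ and $\rho(c')$ contains no 1. The left-hand side is then at most 1, with equality only if $\rho(c')_i=-1$. In that case $c'_i=-1$ or $c'_j=1$ for some $j\ne i$, so $d(c,c')\ge1$.

2. We have $\nu(a\sqcap b)+\nu(c)=\nu(a)+\nu(b)$. If $c$ contains no 1, then $\rho(c)=c$. If $c_i=1$, then $\rho(c)_j=-1$ for $j\ne i$, and $\rho(c)_i=0$ only if $c$ has a zero. Thus $\nu(\rho(c))\le\min(1,\nu(c))$. In a conflict, $c$ contains a 1 and $\nu(c)=2$.

3. Here $b\le\mathbf 0$, so $c=\mathbf 0$. □

**Theorem 1** (Kolmogorov, Thapper, & Živný, 2015, Theorem 5). *Let $D$ be a fixed finite set with two commutative operations $\sqcap,\sqcup$. Let $f:D^n\to\mathbb Q$ be given as a sum of terms $g$, each depending on at most two variables and satisfying $g(a\sqcap b)+g(a\sqcup b)\le g(a)+g(b)$ for all tuples $a,b$. Then $\min f$ equals the value of its basic linear programming relaxation. In particular, it can be computed in polynomial time.*

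**Lemma 4.** *A tripod minimizing $\Psi_\theta$ can be found in polynomial time.*

**Proof.** By (8), $\Psi_\theta$ is, up to a constant, the sum of the edge terms $x(uv)d(\cdot,\cdot)$ and the node terms $\nu(a)-\theta[a=\mathbf 0]$. The edge terms satisfy the inequality of Theorem 1 by Lemma 3(1). For the node terms, the operations do not decrease the number of labels equal to $\mathbf 0$, except in a conflict. There one such label is lost, and Lemma 3(2) makes up for it since $\theta\le1$.

As the operations are idempotent, the inequality survives fixing a variable. We may thus fix the terminals and apply Theorem 1. Fixing the other nodes one at a time yields a minimizer. □

Now let $\pi=(V_1,\dots,V_p)$, $p\ge3$, be a partition of $V\setminus Z$ with $t_i\in V_i$ for $i=1,2,3$. The *tripod of* $(Z,\pi)$, denoted by $X$, takes the value $\lambda^i$ on $V_i$ for $i\le3$, the value $\mathbf 0$ on $Z$, and the value $(-1,-1,-1)$ elsewhere. Thus $Y(X)=Z$ and $\sigma(X)=\sum_{i\le3}s(V_i,Z)$.

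**Lemma 5.** *Let $A$ be a tripod, $Y=Y(A)$ and $B=A\sqcup X$. Let $C$ be the set of nodes at which $A$ and $X$ conflict. Then $Y(B)\supseteq(Y\cup Z)\setminus C$ and*

$$\Psi_\theta(B)\le\Psi_\theta(A)+\sigma(X)-\theta|Z\setminus Y|-(1-\theta)|C|.\tag{9}$$

**Proof.** The inclusion is Lemma 3(3). It gives $|Y(B)|\ge|Y|+|Z\setminus Y|-|C|$. By (8) and Lemma 3,

$$\sigma(A\sqcap X)+\sigma(B)\le\sigma(A)+\sigma(X)-|C|.$$

Since $A\sqcap X$ is a tripod, $\sigma(A\sqcap X)\ge0$, and (9) follows. □

### 3.3. Deleted sets of size k − 1

**Theorem 2.** *Given $x\in P(G,k)$, one can compute in polynomial time a family $\mathcal Z$ of $O(k^4n^5)$ sets of size $k-1$ that contains the set $Z$ of every violated inequality (4).*

**Proof.** Let $(Z,\pi)$ induce a violated inequality (4). By Lemma 1, we may assume that $V_1,V_2,V_3$ have slack less than 1. Choose $t_i\in V_i$, let $A$ be any minimizer of $\Psi_1$, and let $Y=Y(A)$. By (9),

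$$|Z\setminus Y|\le\sigma(X)<3.$$

Each of the three slacks of $A$ is at least $|Y|-k$. Therefore

$$2|Y|-3k\le\Psi_1(A)\le\Psi_1(X)<3-(k-1).$$

Hence $|Y|\le k+1$ and $|Y\setminus Z|=|Y|-|Z|+|Z\setminus Y|\le4$.

To build $\mathcal Z$, compute one minimizer for each triple of terminals. Whenever $|Y|\le k+1$, list the sets of size $k-1$ obtained from $Y$ by deleting at most four nodes and adding at most two. □

### 3.4. Smaller deleted sets

By Remark 1, Theorem 2 has no analogue for (5). We look instead for a superset of $Z$. A set $H\supseteq Z$ is a *frame* of $(Z,\pi)$ if every node of $H\setminus Z$ is a singleton element of $\pi$, and at least three elements of $\pi$ are disjoint from $H$.

The next lemma shows that a tripod gains little by using the label $\mathbf 0$ inside an element that is not a singleton.

**Lemma 6.** *Suppose $(Z,\pi)$ induces a violated inequality (5), and let $B$ be a tripod with $Z\subseteq Y(B)$. Let $W\in\pi$ have at least two nodes and no terminal, and let $m=|W\cap Y(B)|$. Then some tripod $B'$, equal to $B$ outside $W$, satisfies*

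$$\sigma(B')\le\sigma(B)-m+s(W,Z).$$

**Proof.** Write $s=s(W,Z)$ and $O=V\setminus(W\cup Z)$, so that $x(W,O)=r+s$. Let $W_i^+$, $W_i^0$ and $W_i^-$ be the subsets of $W$ on which $B_i$ equals $1$, $0$ and $-1$. Let $O_i=\{v\in O:B_i(v)=1\}$, and put

$$\gamma_i=|W_i^0|+x(W_i^+,W_i^-),\qquad \tau_i=x(W_i^+\cup W_i^0,O_i).$$

Setting the $i$th coordinate to $-1$ on $W$ changes the $i$th slack by at most $\Delta_i=\tau_i-\gamma_i$. Indeed, the edges incident to $Z$ count neither before nor after the change, since $Z\subseteq Y(B)$. Lowering any set of coordinates in this way gives a tripod. So it suffices to find $i\ne j$ with $\Delta_i+\Delta_j\le s-m$. Note that $O_1,O_2,O_3$ are pairwise disjoint. Up to symmetry, there are two cases.

*Case 1.* $W_1^+=W_2^+=\emptyset$. Let $U=W_1^0\cup W_2^0$. By Lemma 2,

$$\tau_1+\tau_2\le x(U,O)\le|U|+s.$$

Moreover, $\gamma_1+\gamma_2=|W_1^0|+|W_2^0|\ge|U|+m$. Hence $\Delta_1+\Delta_2\le s-m$.

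*Case 2.* $W_1^+$ and $W_2^+$ are nonempty. For $i=1,2$, the inequality $s(W_i^+,Z\cup W_i^0)\ge0$ gives $\gamma_i\ge r-x(W_i^+,O)$. Also $\gamma_3\ge m$. Thus

$$\Delta_1+\Delta_2+2\Delta_3\le\big[\tau_1+\tau_2+\tau_3\big]+\big[x(W_1^+,O)+x(W_2^+,O)+\tau_3\big]-2r-2m.$$

The first bracket is at most $r+s$, because the sets $O_i$ are disjoint. So is the second, because $W_1^+$, $W_2^+$ and $W_3^+\cup W_3^0$ are disjoint. Therefore $(\Delta_1+\Delta_3)+(\Delta_2+\Delta_3)\le2(s-m)$, and one of these two pairs is as required. □

**Theorem 3.** *Given $x\in P(G,k)$, one can compute in polynomial time a family $\mathcal H$ of $O(n^4)$ node sets that contains a frame of every pair $(Z,\pi)$ inducing a violated inequality (5).*

**Proof.** Consider such a pair. By Lemma 1, $p\ge3$ and $S(Z,\pi)<1$. Choose $t_i\in V_i$ for $i\le3$, and let $A$ be any minimizer of $\Psi_{1/2}$. Define $Y$, $B$ and $C$ as in Lemma 5.

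Since $\sigma(X)<1$, inequality (9) yields $|Z\setminus Y|+|C|\le1$. A node of $C\cap Z$ would count in both terms, so there is none. Consequently

$$Z\subseteq Y(B),\qquad C=Y\cap(V_1\cup V_2\cup V_3).$$

Also, $B=A$ on $V_4\cup\dots\cup V_p$.

Let $D$ be the union of those elements among $V_4,\dots,V_p$ that are not singletons. Starting from $B$, apply Lemma 6 to each of these elements in turn. The step for $W$ removes at most $|W\cap Y|$ labels $\mathbf 0$, so it changes $\Psi_{1/2}$ by at most $s(W,Z)-|W\cap Y|/2$. Together with (9) and the minimality of $A$, this gives

$$|Z\setminus Y|+|C|+|Y\cap D|\le2S(Z,\pi)<2.$$

The set $H=(Y\cup Z)\setminus(C\cup D)$ is a frame of $(Z,\pi)$, and by the last inequality it differs from $Y$ in at most one node.

To build $\mathcal H$, compute one minimizer for each triple of terminals, and list the sets that differ from its set $Y$ in at most one node. □

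## 4. Separation algorithm

It remains to choose $Z$ inside a frame and to partition the nodes outside it. We reduce both choices to the following result.

**Theorem 4** (Grötschel, Lovász, & Schrijver, 1988, Section 10.4; see also Goemans & Ramakrishnan, 1995). *A rational submodular set function, given by an evaluation oracle, can be minimized in polynomial time over the sets whose cardinality has a prescribed parity.*

### 4.1. Partitions defined by trees

Let $T$ be a tree on a node set $V'$, whose edges need not belong to $G$. For $D\subseteq T$, let $\omega_T(D)$ be the partition of $V'$ into the $|D|+1$ components of $T\setminus D$. The next lemma follows the tree-packing approach of Karger (2000) and Thorup (2008).

**Lemma 7.** *Let $G'=(V',E')$ be a graph and $y\in\mathbb Q_+^{E'}$. For a partition $\omega$ of $V'$, let $h(\omega)=y(\delta_{G'}(\omega))-|\omega|$, and let $h^*$ be the minimum of $h$. One can compute in polynomial time a list of trees on $V'$ such that every partition with $h(\omega)<h^*+2$ has the form $\omega_T(D)$ for a listed tree $T$.*

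**Proof.** By Edmonds (1970), the maximum of $w(E')$ over the points $w\le y$ of the forest polytope of $G'$ is

$$\min_{E''\subseteq E'}\big(\operatorname{rank}(E'')+y(E'\setminus E'')\big).$$

This is at least $|V'|+h^*$, as one sees by taking the components of $(V',E'')$ as a partition. A maximizer $w$ can be found and written as a convex combination of forests in polynomial time (Grötschel et al., 1988).

Let $h(\omega)<h^*+2$. For a forest $\Phi$, the graph $(V',\Phi\setminus\delta_{G'}(\omega))$ has $|V'|-|\Phi|+|\Phi\cap\delta_{G'}(\omega)|$ components, each inside an element of $\omega$. The average of this number over the convex combination is

$$|V'|-w(E')+w(\delta_{G'}(\omega))\le|\omega|+h(\omega)-h^*<|\omega|+2.$$

So some forest $\Phi$ gives at most $|\omega|+1$ components.

If it gives $|\omega|$ components, every element of $\omega$ induces a connected subgraph of $\Phi$. Otherwise, exactly one element has two components. Take a node $u$ in one and a node $v$ in the other, and add $uv$ to $\Phi$. If this closes a cycle, the cycle contains an edge of $\delta_{G'}(\omega)$, which we delete. Every element of $\omega$ now induces a connected subgraph. Any tree $T$ extending the resulting forest therefore satisfies $\omega=\omega_T(D)$ for some $D$.

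Thus it suffices to consider all forests obtained from those of the combination by adding at most one edge and deleting at most one, and to extend each to a tree. □

### 4.2. Separation within a frame

**Lemma 8.** *Given $x\in P(G,k)$ and $H\subseteq V$, one can compute in polynomial time a list of node-partition inequalities with the following property. If $H$ is a frame of a pair inducing a violated inequality (5), then some listed inequality is violated by at least as much.*

**Proof.** Let $V'=V\setminus H$. We may assume that $|V'|\ge3$. A set $U\subseteq H$ and a partition $\omega$ of $V'$ define the set $Z=H\setminus U$ and the partition $\pi$ consisting of $\omega$ and the singletons of $U$. Here $r=k-|H|+|U|$ and $p=|\omega|+|U|$. The right-hand side of (7) becomes

$$f(U,\omega)=\big[2x(\delta_{G\setminus H}(\omega))-r|\omega|\big]+\big[2x(U,V')+2x(E(U))-r|U|\big].\tag{10}$$

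Call $\omega$ *admissible* if $|\omega|\ge2$ and $|\omega|\equiv k-|H|\pmod 2$. Call $U$ *admissible* if $|U|\equiv k-|H|+1\pmod 2$. When both are admissible, $r$ and $p$ are odd and $p\ge3$.

Suppose that both are admissible and $f(U,\omega)<1$. Then $r\ge1$, since $f(U,\omega)\ge-pr$. If $r\ge3$, inequality (5) is violated by $(1-f)/2$. If $r=1$, inequality (4) is violated by $(p-2-f)/2\ge(1-f)/2$.

For each odd $r_0$ with $3\le r_0\le k$, we perform two steps.

*Step 1: choice of $\omega$.* Apply Lemma 7 to $G\setminus H$ with $y=2x/r_0$. For a listed tree $T$,

$$h(\omega_T(D))=\sum_{uv\in E(V')}y(uv)\,[D\text{ meets the }u\text{–}v\text{ path of }T]-|D|-1$$

is a submodular function of $D$. Admissibility means that $D$ is nonempty and has a prescribed parity. By forcing each edge of $T$ into $D$ in turn and applying Theorem 4, we find the best admissible partition defined by $T$. Let $\hat\omega$ be the best over all listed trees.

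*Step 2: choice of $U$.* As a function of $U$, with $r$ varying accordingly, $f(U,\hat\omega)$ is a constant plus a modular function plus

$$2x(E(U))-|U|^2=-|U|-2\sum_{\{u,v\}\subseteq U}(1-x(uv)).$$

It is submodular because $x(uv)\le1$. By Theorem 4, we find an admissible minimizer $\hat U$, if an admissible set exists. If $f(\hat U,\hat\omega)<1$, we list the corresponding inequality.

Now suppose $H$ is a frame of a pair inducing a violated inequality (5). By Lemma 1, this pair corresponds to admissible $U^*$ and $\omega^*$ with $f(U^*,\omega^*)<1$. Consider the iteration $r_0=k-|H|+|U^*|$. By (10), $f(U^*,\omega)-r_0h(\omega)$ does not depend on $\omega$. Moreover, $f(U^*,\omega)\ge-r_0$ for every partition $\omega$. Indeed, it is a sum of slacks if $p\ge2$, and it equals $-r_0$ if $p=1$. Hence

$$h(\omega^*)<h^*+\frac{r_0+1}{r_0}<h^*+2.$$

So $\omega^*$ is among the partitions considered in Step 1, and $h(\hat\omega)\le h(\omega^*)$. It follows that

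$$f(\hat U,\hat\omega)\le f(U^*,\hat\omega)\le f(U^*,\omega^*),$$

which ends the proof. □

### 4.3. General framework

**Algorithm 1.** Separation of the node-partition inequalities for a rational $x\in[0,1]^E$.

1. Separate (2) and (3) by maximum flows. If one of them is violated, return it.
2. Compute the family $\mathcal Z$ of Theorem 2. For each $Z\in\mathcal Z$, minimize $x(\delta_{G\setminus Z}(\pi))-|\pi|$ by the algorithm of Cunningham (1985). If the minimum is less than $-1$, record the corresponding inequality (4).
3. Compute the family $\mathcal H$ of Theorem 3. For each $H\in\mathcal H$, record the inequalities given by Lemma 8.
4. Return a most violated recorded inequality. If there is none, report that $x$ satisfies (4) and (5).

**Theorem 5.** *For simple graphs, the node-partition inequalities (4) and (5) can be separated in polynomial time, with $k$ part of the input. If $x\in P(G,k)$ violates one of them, a most violated one can be found in polynomial time.*

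**Proof.** An inequality returned in Step 1 is a node-partition inequality with $p=2$. If none is returned, then $x\in P(G,k)$. Theorem 2 then shows that Step 2 records a most violated inequality (4), if one is violated. By Theorem 3 and Lemma 8, for every violated inequality (5), Step 3 records an inequality violated by at least as much. Each step takes polynomial time, with an exponent independent of $k$. □

The equivalence of separation and optimization (Grötschel et al., 1988) gives the following.

**Corollary 1.** *For simple graphs, a linear function can be optimized over the polytope given by (1)–(5) in polynomial time, with $k$ part of the input.*

## 5. F-node-partition inequalities

In (6), a node left outside $Z$ may be placed in $V_0$. We show that this extra choice makes separation hard.

**Theorem 6.** *Given a complete graph $G$, an integer $k$ and a rational point $x$ satisfying (1)–(5), it is NP-complete to decide whether $x$ violates an F-node-partition inequality.*

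**Proof.** The problem is clearly in NP. We reduce from deciding whether a graph $\Gamma$ with $N\ge3$ nodes has a stable set of more than $2N/3$ nodes. This problem is NP-complete. Indeed, to test whether a graph with $N_0$ nodes has a stable set of size $t$, where $1\le t\le N_0$, add $2N_0-t+1$ isolated nodes and then $t-1$ nodes adjacent to all the others.

Orient the $M$ edges of $\Gamma$ arbitrarily, and let $k=2M+7$ and $\varepsilon=3/(2N)$. Let $J$ consist of a node $o$ and two copies $u',u''$ of each node $u$ of $\Gamma$. We place on $J$ the triangles $ou'u''$, with weights

$$y(ou')=y(ou'')=\varepsilon,\qquad y(u'u'')=1-\varepsilon.$$

The weighted degree $b_j$ of $j\in J$ is 3 if $j=o$, and 1 otherwise.

The node set of $G$ consists of disjoint *blocks* $K$ and $C_j$, $j\in J$, each with $3k|J|$ nodes. For each edge $e$ of $\Gamma$, the block $K$ contains a distinct node $z_e$, called a *hub*. We put $x=1$ inside the blocks. Between blocks $x=0$, except on the following *links*.

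- (a) For each edge $jl$ on $J$, two links of value $y(jl)/2$ join $C_j$ to $C_l$.
- (b) For each oriented edge $e=(u,v)$ of $\Gamma$, the hub $z_e$ has two links of value $1/2$ to $C_{u'}$, no link to $C_{v'}$, and one link of value 1 to every other $C_j$.
- (c) If $h_j$ hubs are linked to $C_j$, then $k-b_j-h_j$ *private* links of value 1 join $C_j$ to nodes of $K$ that are not hubs.

The blocks are large enough for us to choose the links so that every node other than a hub meets at most one link. The two links in (a), and the two links of value $1/2$ in (b), are called *twins*. Note that $x(\delta_G(C_j))=k$, and that $C_j$ has at least $M+4=(k+1)/2$ private links.

Let $|Z|\le k-1$. If $W\subseteq V\setminus Z$ contains some but not all of the nodes of a block that lie outside $Z$, then $\delta_{G\setminus Z}(W)$ has at least $k+1$ edges of value 1. Thus every set $W$ with $s(W,Z)<1$ is a union of blocks, with $Z$ removed.

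**Claim 1.** $x\in P(G,k)$.

*Proof.* Let $W$ be such a union. By taking its complement in $V\setminus Z$ if necessary, we may assume that $W$ misses $K$ and contains $C_j\setminus Z$ for some $j$. Form the following bundles of links:

- each private link of $C_j$, on its own;
- for each hub linked to $C_j$, the links between that hub and $C_j$;
- for each neighbour $l$ of $j$, the twins between $C_j$ and $C_l$ if $W$ misses $C_l$, and one private link of $C_l$ otherwise.

The bundles are pairwise node-disjoint. Each has value at most 1, and their total value is at least $k$. Each bundle either meets $Z$ or lies in $\delta_{G\setminus Z}(W)$. Hence $s(W,Z)\ge0$. □

**Claim 2.** *Let $|Z|\le k-1$. If three disjoint sets $V_1,V_2,V_3$ satisfy $s(V_i,Z)<1$, then $Z$ consists of hubs and each $V_i$ is a block $C_j$.*

*Proof.* For $z\in Z$, the inequality $s(V_i,Z\setminus\{z\})\ge0$ gives $x(z,V_i)\ge1-s(V_i,Z)>0$. So $z$ has edges of positive value to three blocks, and is a hub.

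Suppose that $V_i$ is not a block $C_j$. Either it misses $K$ and contains two blocks $C_j$, or it contains $K\setminus Z$ and misses two of them. In both cases the private links of these two blocks lie in $\delta_{G\setminus Z}(V_i)$. Then $s(V_i,Z)\ge1$, a contradiction. □

By Lemma 1 and Claim 2, $x$ satisfies (4), since $M<k-1$. It also satisfies (5), since the blocks $C_j$ do not cover $V\setminus Z$.

Now consider an inequality (6). Give each edge $e\in\delta_{G\setminus Z}(V_0)$ the *charge* $1-x(e)$ if $e\in F$, and $x(e)$ otherwise. Then

$$2x(\delta_{G\setminus Z}(\pi)\setminus F)-(pr-|F|)=\sum_{i=1}^ps(V_i,Z)+\text{total charge}.\tag{11}$$

Hence (6) is violated if and only if $pr-|F|$ is odd and (11) is less than 1.

Suppose that (6) is violated. Its left-hand side is nonnegative, and is at least each of the integers $r-|F\cap\delta_{G\setminus Z}(V_i)|$, $1\le i\le p$. These integers sum to $pr-|F|$, so (6) holds if $p\le2$. Thus $p\ge3$. By Claim 2, $Z$ consists of hubs, and $V_1,\dots,V_p$ are the blocks $C_j$ indexed by some $R\subseteq J$. The slack $s(C_j,Z)$ is the number of hubs of $Z$ not linked to $C_j$, so it is zero for $j\in R$.

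Since the total charge is less than 1, $F$ contains every edge of value 1 of $\delta_{G\setminus Z}(V_0)$, and no edge of value 0. Consider two twins in this cut, with total value $w\le1$. Their charge is $w$, $1$ or $2-w$, according as none, one or both lie in $F$. So no twin lies in $F$, no twins of type (b) lie in the cut, and $y(\delta(R))<1$.

It follows that $F$ has exactly $r-b_j$ edges at $C_j$ for each $j\in R$. Hence

$$pr-|F|=\sum_{j\in R}b_j\equiv|R|\pmod 2,\tag{12}$$

and $|R|$ is odd. If $R$ contained exactly one of $u',u''$, the triangle $ou'u''$ would contribute 1 to $y(\delta(R))$. Therefore

$$R=\{o\}\cup\{u',u'':u\in I\}\tag{13}$$

for some node set $I$ of $\Gamma$. As $y(\delta(R))=3(N-|I|)/N<1$, we have $|I|>2N/3$.

Let $e=(u,v)$ with $u\in I$. The twins at $z_e$ are not in the cut, so $z_e\in Z$. Since $z_e$ is not linked to $C_{v'}$, we get $v\notin I$. Thus $I$ is stable.

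Conversely, let $I$ be stable with $|I|>2N/3$. Define $R$ by (13), and let $Z=\{z_e: e=(u,v),\ u\in I\}$. Take the blocks $C_j$, $j\in R$, as $V_1,\dots,V_p$, and let $V_0$ be the rest of $V\setminus Z$. Let $F$ be the set of edges of value 1 in $\delta_{G\setminus Z}(V_0)$. As $I$ is stable, all the slacks in (11) vanish. No twins of type (b) lie in the cut. So (12) holds, and (11) equals $y(\delta(R))<1$. Hence (6) is violated. □

## 6. The alternative formulation

The proof of Theorem 2 uses the inequalities (3) for all sizes of $Z$, although its conclusion only concerns $|Z|=k-1$. The next result shows that $P(G,k)$ cannot be replaced there by $Q(G,k)$, unless P = NP.

**Theorem 7.** *With $k$ part of the input, the following problems are NP-complete, even for complete graphs.*

1. *Given $x$ satisfying (1) and (2), decide whether $x\notin Q(G,k)$.*
2. *Given $x\in Q(G,k)$, decide whether $x$ violates an inequality (4).*

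**Proof.** Both problems are in NP. Given a bipartite graph $\Gamma$ and integers $\ell\ge1$ and $0\le t\le|E(\Gamma)|$, it is NP-complete to decide whether deleting at most $\ell$ nodes can leave at most $t$ edges (Apollonio & Simeone, 2014; Joret & Vetta, 2015). We may assume that $\ell\le|V(\Gamma)|$.

Let $k=\ell+2$ and $L=18k(t+1)+|V(\Gamma)|$. The graph $G$ consists of a node $z$ and two or three blocks $C_i$ of $L$ nodes each. The two sides of $\Gamma$ are placed in $C_1$ and $C_2$. We put $x=1$ inside the blocks and on all the edges at $z$. This ensures (2).

Let $|Z|=k-1$. If (4) is violated, it stays violated when we merge two elements joined by an edge of value 1. So in searching for a violated inequality (4), we may assume that $z\in Z$ and that the elements of $\pi$ are unions of sets $C_i\setminus Z$. A violated inequality (3) with $|Z|=k-1$ has this form too, as its cut contains no edge of value 1. For such a set $Z$, let $t_Z$ be the number of edges of $\Gamma\setminus Z$. The given instance is positive if and only if $t_Z\le t$ for some such $Z$.

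1. Use two blocks. Between them, put $x=1/(t+1)$ on the edges of $\Gamma$, and $x=0$ elsewhere. The only node-cut to examine has value $t_Z/(t+1)$, which is less than 1 exactly when $t_Z\le t$.

2. Use three blocks. Put $x=3/(4L^2)$ on every edge between $C_3$ and $C_1\cup C_2$, and $x=1/(3L^2)$ on every edge between $C_1$ and $C_2$. Then add $1/(6t+3)$ on the edges of $\Gamma$. The uniform values sum to $11/6$, and deleting $\ell$ nodes of the blocks decreases this sum by at most
$$\frac{3\ell}{2L}\le\eta:=\frac1{12(t+1)}.$$
Every node-cut to examine has value at least $3/4+1/3-\eta\ge1$. Hence $x\in Q(G,k)$, and only the partition into three blocks can violate (4). Its value lies between
$$\frac{11}6+\frac{t_Z}{6t+3}-\eta\qquad\text{and}\qquad\frac{11}6+\frac{t_Z}{6t+3}.$$
This value is less than 2 if $t_Z\le t$. It is at least $2+1/(12t+6)-\eta>2$ if $t_Z\ge t+1$. □

**Corollary 2.** *With $k$ part of the input, linear optimization over $Q(G,k)$ is NP-hard under Turing reductions.*

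**Proof.** An optimization oracle for $Q(G,k)$ yields a polynomial-time membership test (Grötschel et al., 1988). Now apply Theorem 7(1). □

## 7. Conclusion

We have studied the choice of the deleted nodes in cutting planes for the kNCSP on simple graphs. For the node-partition inequalities, this choice can be made in polynomial time, with an exponent independent of $k$. Separation is NP-hard for the F-node-partition inequalities. It is also NP-hard for the inequalities with $|Z|=k-1$ when the node-cut inequalities of intermediate sizes are dropped.

Algorithm 1 has a large exponent, and we have not tested it. The sets $Y(A)$, computed for a few triples of terminals, could serve as candidates for $Z$ in a separation heuristic.

Two questions remain. The first is whether the bound $O(k^4n^5)$ of Theorem 2 can be lowered to $O(n)$, as for shredders. The second is the complexity of separating the SP-node-partition inequalities for points that satisfy (1)–(5).
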